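# On the accuracy of nonparametric comparison of images and regression surfaces under unknown spatial dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ye (2010) obtained normal limits for the $\mathcal L^2$-distance between two smoothed images with independent errors. We construct a recentred and studentized version of their statistic and prove a Berry–Esseen bound for it under unknown spatial dependence. The designs are fixed and quasi-uniform in $[0,1]^d$, and the surfaces are Hölder smooth. The errors have four moments and a uniformly nondegenerate covariance matrix, and are near-epoch dependent on the pixel scale with exponent $\nu>d/2$. They may be heteroscedastic, nonstationary and correlated between the images. With $N$ observations and bandwidth $h$, the bound is of order $h^{d/2}+\sqrt N(Nh^d)^{-\nu/d}$, plus a smoothing bias term, under the null hypothesis and under local and fixed alternatives of any given shape. Both terms are attained when a tuning ratio is a small constant. The second term cannot be reduced by any bootstrap or other calibration, as long as the test remains positively correlated with the $\mathcal L^2$-distance.

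**Keywords:** Multivariate local regression; images; regression surfaces; Berry–Esseen bound; studentization; heteroscedastic spatial errors

## 1. Introduction

Two medical images of one subject, taken under different conditions, are often compared by smoothing each of them and integrating the squared difference. The noise in such images is rarely homogeneous or independent. Its variance changes with the tissue, neighbouring pixels are correlated, and the two images may share sources of error. A normal limit for the integrated difference is then useful only if its centre and scale can be estimated well enough. The centre is the harder of the two, since under the null hypothesis it is of larger order than the standard deviation.

Tests based on an $\mathcal L^2$-distance were studied by Härdle and Mammen (1993) for model checking and by Dette and Neumeyer (2001) for comparing curves. Bowman (2006) compared surfaces under homoscedastic normal errors. Wang and Ye (2010, Theorem 2.1) gave normal limits for surfaces, under the null hypothesis and under fixed alternatives, for independent heteroscedastic errors with four moments. Their theorem has no rate and involves the unknown variance functions. They left open the calibration of the test for errors that are both heteroscedastic and spatially correlated. For independent data, Edgeworth expansions of related kernel statistics are known (Gao and Gijbels, 2008).

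Under dependence, the closest results are those of Degras et al. (2012) and Meilán-Vila et al. (2020). The first paper treats locally stationary time series with more than four moments, and its limit theorem is centred at the exact expectation. The second treats a spatial goodness-of-fit statistic. It assumes stationary, geometrically mixing errors with all moments and a Gaussian fourth-moment identity, and its centre depends on the unknown covariance. Neither limit theorem has a rate. Kurisu and Matsuda (2024) compare spatial trends at a point. Marteau and Sapatinas (2017) show that unknown correlation can slow down signal detection in a sequence model. For studentized sums of time series, a lower bound on the accuracy of normal approximation is obtained by perturbing a Gaussian covariance in arXiv:2612.09246 (2026); our lower bound is in a similar spirit.

In this paper we keep the four moments of Wang and Ye (2010), drop independence, and determine how accurate a fully data-based normal approximation is. Section 2 gives the statistic, its Berry–Esseen bound and the matching lower bounds. Section 3 contains examples, and Section 4 closing remarks. The proofs are in the Appendix.

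## 2. Testing the equality of images under dependent errors

### 2.1. Local surface model

We observe
$$Y_{ij}=m_i(X_{ij})+\eta_{ij},\qquad i=1,2,\quad j=1,\dots,n_i,$$
at fixed points of $S=[0,1]^d$. The null hypothesis is $H_0:m_1\equiv m_2$. Put
$$N=n_1+n_2,\qquad k=N^{1/d},\qquad b=Nh^d,\qquad g=m_1-m_2 .$$
Thus $1/k$ is the order of the pixel spacing, and $b$ is the order of the number of observations in a smoothing window.

We abbreviate pairs $(i,j)$ by $u$ or $v$, and write $Y=m+\eta$ for the data vector and $\Sigma=\operatorname{Cov}(\eta)$. The maximum norm on $\mathbb R^d$ is $|\cdot|$, the Euclidean norm on $\mathbb R^N$ is $\|\cdot\|$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. The operator, Frobenius and trace norms carry the subscripts op, F and tr.

**(A1) Design.** Every cube of side $1/k$ contains at most $C_0$ design points, counted with multiplicity. Every cube of side $C_0/k$ in $S$ contains a point of each sample.

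**(A2) Surfaces and smoother.** For some $s>0$, both $m_i$ lie in the Hölder ball of order $s$ and radius $\Lambda$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded by $\Lambda$, and those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$. The estimator $\hat m_i$ is the local polynomial fit of degree $p\ge\lceil s\rceil-1$ with bandwidth $h$. Its kernel $K$ is bounded, nonnegative, supported in $[-1,1]^d$, and bounded away from zero near the origin. The weight function $\omega$ is bounded above and away from zero, and $\int_S\omega=1$.

**(A3) Errors.** We have $E\eta_u=0$ and $\Sigma\succeq\lambda I$ for some $\lambda>0$. There are independent random elements $\varepsilon_z$, $z\in\mathbb Z^d$, and an exponent $\nu>d/2$ such that
$$\|\eta_u\|_4\le C_1,\qquad \|\eta_u-\eta_u^{[r]}\|_4\le C_1r^{-\nu}\quad(r\ge1),$$
where $\eta_u^{[r]}=E(\eta_u\mid\varepsilon_z:|z-kX_u|\le r)$.

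Condition (A1) allows different regular or jittered grids of comparable size. A bandwidth matrix equal to $h$ times a fixed matrix can be absorbed into $K$ after rescaling $h$. Condition (A3) is near-epoch dependence on an independent field (Jenish and Prucha, 2012). It requires neither stationarity nor smooth variances.

The constants $c,C>0$ depend only on $d,s,p,\Lambda,K,\omega,C_0,C_1,\lambda,\nu$, unless stated otherwise. Throughout, $h\le1/70$, and $b$ exceeds a sufficiently large constant of this kind, so that all fits below are defined.

### 2.2. Comparing nonparametric surfaces

Write $\hat g(x)=\hat m_1(x)-\hat m_2(x)=\sum_uw_u(x)Y_u$. The statistic of Wang and Ye (2010) and its target are
$$T_N=\int_S\hat g^2\omega=Y^TQY,\qquad M^2=\int_Sg^2\omega,$$
where $Q=\int_Sww^T\omega$. Define
$$B_N=\operatorname{tr}(Q\Sigma),\qquad \sigma_N^2=2\operatorname{tr}\{(Q\Sigma)^2\}+4m^TQ\Sigma Qm .$$

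Ordinary residuals are correlated with nearby errors, which biases estimates of these quantities. We therefore use fits from separated windows. The construction has one tuning ratio $\theta\in(0,1]$ and does not use $\nu$. Let $\varphi(t)=\prod_{l=1}^d\min\{1,(2-|t_l|)_+\}$.

**Algorithm 2.1.** *Surface comparison with heteroscedastic, spatially dependent errors.*

1. Put $(o_1,\dots,o_6)=(2,4,17,19,32,34)$. For $x\in S$ define cubes $I_l(x)\subset S$, $l=1,\dots,6$, as follows. The first side is $[x_1+o_lh,\,x_1+(o_l+1)h]$ if $x_1\le1/2$, and the mirror image of this interval about $x_1$ otherwise. For $q\ge2$, the $q$th side is $[(1-h)x_q,\,(1-h)x_q+h]$.

2. Let $\hat\pi^{(l)}_{i,x}$ be the least squares polynomial of degree $p$ fitted to sample $i$ on $I_l(x)$. For $u=(i,j)$ set
$$\hat\eta_u^{(l)}(x)=Y_u-\hat\pi_{i,x}^{(l)}(X_u),\qquad \hat g_l(x)=\hat\pi_{1,x}^{(l)}(x)-\hat\pi_{2,x}^{(l)}(x).$$

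3. Form three estimates of $g(x)^2$:
$$\xi_0(x)=\hat g(x)^2-\sum_{u,v}w_u(x)w_v(x)\,\varphi\Big(\frac{X_u-X_v}{\theta h}\Big)\hat\eta_u^{(1)}(x)\hat\eta_v^{(2)}(x),$$
$$\xi_1(x)=\hat g_3(x)\hat g_4(x),\qquad \xi_2(x)=\hat g_5(x)\hat g_6(x).$$

4. Compute $U_N=\int_S\xi_0\,\omega$ and
$$V_N=\iint_{|x-y|\le11h}\{\xi_0(x)-\xi_1(x)\}\{\xi_0(y)-\xi_2(y)\}\,\omega(x)\omega(y)\,dx\,dy .$$
Let $\hat\sigma_N=\sqrt{V_N}$ if $V_N>0$, and $\hat\sigma_N=1$ otherwise.

5. Reject $H_0$ at level $\alpha$ if $U_N>\Phi^{-1}(1-\alpha)\hat\sigma_N$, where $\Phi$ is the standard normal distribution function. The confidence interval for $M^2$ is $U_N\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_N$.

Thus $U_N$ is $T_N$ minus an estimate of $B_N$. The flat-top taper $\varphi$ comes from Politis and Romano (1995). Products of fits from disjoint subsamples are used by Newey and Robins (2018) and Kline et al. (2020). Deleting near-diagonal terms under dependence is used by Wang and Shao (2020).

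Let $Z_N=(U_N-M^2)/\hat\sigma_N$, and define
$$\Delta_N=\sqrt N\,b^{-\nu/d},\qquad \kappa_N=\frac{\|g\|_\infty+b^{-1/2}}{M+b^{-1/2}},\qquad \rho_N=\sqrt Nh^s\,\frac{M+h^s}{M+b^{-1/2}} .$$
These measure the dependence, the concentration of $g$, and the smoothing bias. We set $\rho_N=0$ instead if $m_1\equiv m_2\equiv0$, or if $H_0$ holds and the two designs coincide. In the latter case the common surface need not be smooth.

**Theorem 2.1.** *Assume (A1)–(A3).*

*(i) For every $\theta\in(0,1]$,*
$$\sup_t|P(Z_N\le t)-\Phi(t)|\le C\big(\kappa_Nh^{d/2}+\theta^{d/2-\nu}\Delta_N+\rho_N\big).\tag{2.1}$$
*If the errors are independent and $\theta^db\ge10^d$, the term containing $\Delta_N$ may be deleted.*

*(ii) If $b\to\infty$ and $\kappa_Nh^{d/2}+\rho_N\to0$, then*
$$\frac{T_N-B_N-M^2}{\sigma_N}\to\mathcal N(0,1)\quad\text{in distribution.}\tag{2.2}$$
*If also $\theta\to0$ and $\theta^{d/2-\nu}\Delta_N\to0$, the difference between $Z_N$ and the left side of (2.2) tends to zero in probability.*

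The proof replaces the errors by a field of finite range. The quadratic forms in step 3 contain no products of nearby observations. After the replacement they therefore have four moments, although the errors have only four. The replacement shifts the standardized statistic by a deterministic amount of order $\Delta_N$ and by a much smaller random amount. What remains is a studentized sum of locally dependent terms.

**Remark 2.1.** Under $H_0$ we have $\kappa_N=1$ and $\rho_N\le Nh^{2s+d/2}$. If $g=c_Ng_0$ with $g_0$ fixed, then $\kappa_N$ is bounded whatever the size of $c_N$. In general, by (A.1) below,
$$\kappa_Nh^{d/2}\le C(Nh^{2s+d})^{d/(4s)},\qquad \rho_N\le\sqrt Nh^s+Nh^{2s+d/2}.$$
Hence, if $\theta$ is fixed, $Nh^{2s}\to0$ and $\Delta_N\to0$, the level of the test and the coverage of the interval converge to their nominal values uniformly over (A1)–(A3).

**Remark 2.2.** For $d=s=2$ and local linear fits, the conditions $Nh^2\to\infty$ and $Nh^4\to0$ of Wang and Ye (2010) imply those of (2.2). This single statement covers both parts of their theorem, with the centre and variance in finite-sample form, and also the alternatives in between. The centre $B_N$ must be kept under fixed alternatives, although it is absent from their part (ii). Indeed $B_N\ge\lambda\operatorname{tr}Q\ge c/b$, so $\sqrt NB_N\to\infty$ when $d=2$ and $Nh^4\to0$.

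### 2.3. Limits of normal and bootstrap approximation

Fix a design and a smoother satisfying (A1) and (A2). Suppose that $C_1\ge2$ and $\lambda\le1/2$. Let $\mathcal P$ be the set of laws with $m_1\equiv m_2\equiv0$ and errors satisfying (A3). Let $P_0\in\mathcal P$ have independent standard normal errors.

**Theorem 2.2.** *There is $\theta_0>0$ such that, for fixed $\theta\le\theta_0$, as $h\to0$ and $b\to\infty$,*
$$\sup_{P\in\mathcal P}\,\sup_t|P(Z_N\le t)-\Phi(t)|\asymp\min\{1,\;h^{d/2}+\Delta_N\},$$
*with constants that may depend on $\theta$. The lower bound holds already for Gaussian errors and $t=0$.*

The term $h^{d/2}$ is caused by skewness, which resampling might correct. The term $\Delta_N$ cannot be corrected. Let $\psi=\psi(Y)\in[0,1]$ be any test, possibly randomized, that satisfies
$$\operatorname{Cov}_{P_0}(\psi,T_N)\ge\gamma\{\operatorname{Var}_{P_0}(T_N)\}^{1/2}.\tag{2.3}$$

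**Theorem 2.3.** *(i) For every $\gamma>0$ there is $c_\gamma>0$, not depending on $N$ or $h$, and a Gaussian law $P_1\in\mathcal P$ such that every test satisfying (2.3) has*
$$E_{P_1}\psi-E_{P_0}\psi\ge c_\gamma\min(1,\Delta_N).$$
*Hence $\sup_{P\in\mathcal P}|E_P\psi-\alpha|\ge\frac12c_\gamma\min(1,\Delta_N)$ for every $\alpha$.*

*(ii) Fix $\alpha\in(0,1)$, and let $h\to0$ and $b\to\infty$. For some $\gamma>0$ and all large $N$, (2.3) holds for any test that agrees, with $P_0$-probability tending to one, with the exact level $\alpha$ test of $P_0$ that rejects for large $T_N$. It also holds for the test of Algorithm 2.1 if $\theta$ is a sufficiently small constant, depending on $\alpha$.*

In particular, part (i) applies to every bootstrap calibration of $T_N$ that is consistent under Gaussian white noise.

Suppose that $h\to0$ and $b\to\infty$. Theorems 2.1 and 2.3 show that a test satisfying (2.3) for some fixed $\gamma$ can have asymptotically exact level uniformly over $\mathcal P$ if and only if $\Delta_N\to0$, that is,
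$$h\,N^{1/d-1/(2\nu)}\to\infty.\tag{2.4}$$
When $\Delta_N\ge h^{d/2}$, Algorithm 2.1 with a small fixed $\theta$ has the smallest possible order of level error over $\mathcal P$ among such tests.

## 3. Examples

### 3.1. Error fields

Independent centred errors with bounded fourth moments and variances at least $\lambda$ satisfy (A3) for every $\nu$. To see this, attach each error to a lattice site nearest to $kX_u$. For the planar model of Wang and Ye (2010), (2.1) then gives the bound $C(h+Nh^5)$ under $H_0$. Under a fixed alternative it gives $O(h+\sqrt Nh^2)$.

For a dependent example, let
$$\eta_u=f_u(G_u)-Ef_u(G_u)+\varepsilon_u',\qquad G_u=\sum_za_{uz}\varepsilon_z .$$
Here all the $\varepsilon_z$ and $\varepsilon'_u$ are independent and centred with bounded fourth moments, and $\operatorname{Var}\varepsilon_u'\ge\lambda$. The functions $f_u$ are uniformly Lipschitz, and $|a_{uz}|\le C(1+|z-kX_u|)^{-a}$ with $a>d$. The part of $G_u$ coming from sites beyond distance $r$ has $L^4$ norm at most $Cr^{d/2-a}$. So (A3) holds with $\nu=a-d/2$. Both the filter and the transformation may change arbitrarily from pixel to pixel.

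### 3.2. Bandwidths for planar images

Let $d=2$, and consider $H_0$ on a common grid with a small fixed $\theta$. The worst-case error of the normal approximation has exact order
$$\min\{1,\;h+N^{(1-\nu)/2}h^{-\nu}\}.$$
Its smallest order is $N^{-(\nu-1)/(2\nu+2)}$, reached when $h$ is of that same order.

We can also write $\Delta_N=N^{(2-\nu)/4}(Nh^4)^{-\nu/4}$. So (2.4) is compatible with $Nh^4\to0$ exactly when $\nu>2$. For $1<\nu\le2$, the limit (2.2) holds throughout the bandwidth range of Wang and Ye (2010), but no test satisfying (2.3) has uniformly exact asymptotic level there.

## 4. Closing remarks

Under (A1)–(A3), with undersmoothing and (2.4), the $\mathcal L^2$ comparison of two images can be calibrated without any model for the variances or correlations. Theorem 2.3 shows that (2.4) is needed for bootstrap calibrations as well.

Dependence is measured in pixels, so a correlation function of fixed range on $S$ is not covered. The offsets in Algorithm 2.1 were chosen to keep the proof simple. They require large images and inflate the constants, and we make no claim about performance in small samples. The best possible level error when $\Delta_N$ is much smaller than $h^{d/2}$ remains open.

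## Appendix. Proofs

### A.1. Moment bounds

Approximating quadratic forms through finitely dependent variables is a familiar method; see Liu and Wu (2010). The random selection in part (b) below is the decoupling device of Bourgain and Tzafriri (1987).

For a random vector $\zeta$, put $\|\zeta\|_*=\sup_{\|t\|=1}\|t^T\zeta\|_4$. Call $\zeta$ *$r$-local* if it is centred and each $\zeta_u$ is a function of $\{\varepsilon_z:|z-kX_u|\le r\}$. We write sd for the standard deviation.

**Lemma A.1.** *Let $r\ge1$, and let $A$ be a symmetric matrix.*

*(a) We have $\|\eta\|_*+\|\eta^{[r]}\|_*\le C$ and $\operatorname{sd}(\eta^TA\eta)\le C\|A\|_F$. Moreover,*
$$\|\eta-\eta^{[r]}\|_*+\|\Sigma-\operatorname{Cov}\eta^{[r]}\|_{op}\le Cr^{d/2-\nu},$$
$$\operatorname{sd}\big(\eta^TA\eta-\eta^{[r]T}A\eta^{[r]}\big)\le Cr^{d/2-\nu}\|A\|_F .$$

*(b) Suppose that $A_{uv}=0$ whenever $k|X_u-X_v|<10r$. Then $\eta^{[r]T}A\eta^{[r]}$ has mean zero, is uncorrelated with $\eta^{[r]}$, and has variance $2\operatorname{tr}\{(A\operatorname{Cov}\eta^{[r]})^2\}$. Its $L^4$ norm is at most $C\|A\|_F$.*

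*Proof.* Join $u$ and $v$ if $k|X_u-X_v|\le2r$. By (A1) this graph has degree at most $Cr^d$. A joint cumulant of coordinates of $r$-local vectors vanishes unless their indices form a connected set in the graph.

(a) Let $\zeta$ be $r$-local with $\max_u\|\zeta_u\|_4\le a$. Colour the graph properly with at most $Cr^d$ colours. Within one colour the $\zeta_u$ are independent, so the sum of $t_u\zeta_u$ over that colour has $L^4$ norm at most $Ca(\sum t_u^2)^{1/2}$. The Cauchy–Schwarz inequality over the colours gives $\|\zeta\|_*\le Cr^{d/2}a$.

Let $\chi$ be another $r$-local vector, and put $L=A\chi$. Then
$$\operatorname{Var}(\zeta^TL)=\sum_{u,v}\big\{E\zeta_u\zeta_v\,EL_uL_v+E\zeta_uL_v\,E\zeta_vL_u+\operatorname{cum}(\zeta_u,L_u,\zeta_v,L_v)\big\}.$$
By multilinearity, the first and third terms vanish unless $k|X_u-X_v|\le6r$. Each is bounded by $Ca^2\|\chi\|_*^2\|A_u\|\|A_v\|$, where $A_u$ is the $u$th row of $A$. The second terms add up to $\operatorname{tr}\{(\Xi A)^2\}$, where $\Xi=E\zeta\chi^T$ satisfies $\|\Xi\|_{op}\le\|\zeta\|_*\|\chi\|_*$. Hence
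$$\operatorname{sd}(\zeta^TA\chi)\le Cr^{d/2}a\|\chi\|_*\|A\|_F .$$

Now put $r_j=2^jr$ and $\zeta^j=\eta^{[r_{j+1}]}-\eta^{[r_j]}$. This vector is $r_{j+1}$-local, with $a\le2C_1r_j^{-\nu}$. Since $\nu>d/2$, summing over $j\ge0$ gives $\|\eta-\eta^{[r]}\|_*\le Cr^{d/2-\nu}$. Together with $\|\eta^{[1]}\|_*\le C$, this gives the other bounds on $\|\cdot\|_*$ and the covariance bound. Finally, in $L^2$,
$$\eta^TA\eta-\eta^{[r]T}A\eta^{[r]}=\sum_{j\ge0}(\zeta^j)^TA\big(\eta^{[r_{j+1}]}+\eta^{[r_j]}\big).$$
Summing standard deviations proves the last bound in (a). Taking $r=1$ and adding the case $\zeta=\chi=\eta^{[1]}$ bounds $\operatorname{sd}(\eta^TA\eta)$.

(b) If $A_{uv}\ne0$, no connected set of at most four indices contains both $u$ and $v$. All cumulants of order two, three or four involving both therefore vanish. This gives the mean, the covariance and the variance.

For the $L^4$ bound, partition $\mathbb R^d$ into half-open cubes of side $r$ and give the cubes independent fair signs. Call $u$ positive if the cube containing $kX_u$ and all its neighbours have sign $+$. Define negative indices likewise. If $A_{uv}\ne0$, then $u$ is positive and $v$ is negative with probability exactly $4^{-3^d}$.

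Let $\eta_+$ and $\eta_-$ be $\eta^{[r]}$ with all coordinates set to zero except the positive and the negative ones, respectively. Then
$$\eta^{[r]T}A\eta^{[r]}=4^{3^d}E_{\rm signs}\,\eta_+^TA\eta_- .$$
Given the signs, $\eta_+$ and $\eta_-$ are independent. Conditioning on $\eta_-$ and using Minkowski's inequality,
$$\|\eta_+^TA\eta_-\|_4\le C\Big(\sum_u\|(A\eta_-)_u\|_4^2\Big)^{1/2}\le C\|A\|_F .\qquad\square$$

### A.2. The matrices

Taylor's theorem and the equivalence of norms on polynomials give, for each cube $J\subset S$ of side $t$,
$$\sup_J|g|\le C\Big\{t^s+\Big(t^{-d}\int_Jg^2\Big)^{1/2}\Big\}.\tag{A.1}$$
Taking $t=b^{-1/(2s)}$ gives $\kappa_N\le Cb^{d/(4s)}$, as used in Remark 2.1.

Put
$$\beta_N=(Nb)^{-1/2},\qquad a_N=\beta_N+M/\sqrt N,\qquad \tau(x)=b^{-1}+|g(x)|b^{-1/2}.$$
Then $\kappa_N\ge1$, and
$$h^d\int_S\tau^2\le Ca_N^2,\qquad h^{d/2}\sup_S\tau=\kappa_Na_N,\qquad Mh^s+h^{2s}=\rho_Na_N.\tag{A.2}$$
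Also, $\rho_N\le1$ implies $h^s\le b^{-1/2}$, because $t\mapsto t(M+t)$ is increasing.

When $m=0$ there are no Taylor remainders, and $h^s$ is to be read as $0$ from here on, including in (A.2). When the designs coincide, all our statistics depend only on the differences $Y_{1j}-Y_{2j}$, so $H_0$ reduces to $m=0$. This accounts for the convention $\rho_N=0$.

Write $\xi_l(x)=Y^TA_l(x)Y$ with $A_l(x)$ symmetric. Put $\bar A=\int_SA_0\,\omega$ and $R=Q-\bar A$, so that $U_N=Y^T\bar AY$.

**Lemma A.2.** *Suppose that $\theta kh\ge1$ and that $\rho_N$ is below a sufficiently small constant.*

*(a) For $l=0,1,2$, we have $A_l(x)_{uv}=0$ whenever $|X_u-X_v|<\theta h$. Moreover,*
$$\|A_l(x)\|_{tr}\le C/b,\qquad\|A_l(x)m\|\le C\tau(x),$$
$$|m^TA_l(x)m-g(x)^2|\le C\{|g(x)|h^s+h^{2s}\}.$$

*(b) For $B\in\{\bar A,Q\}$, we have $|B_{uv}|\le C\beta_N^2\,1\{|X_u-X_v|\le10h\}$. Moreover,*
$$\|B\|_{op}\le C/N,\qquad\|B\|_{tr}\le C/b,\qquad c\beta_N\le\|B\|_F\le C\beta_N,$$
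$$\|Bm\|\le Ca_N,\qquad|m^TBm-M^2|\le C\rho_Na_N .$$

*(c) $\|R\|_F+\|Rm\|\le C\theta^{d/2}\beta_N$.*

*(d) $\|\bar A\|_F+\|\bar Am\|\ge ca_N$.*

*Proof.* Consider a polynomial of degree $p$ on a cube in $S$ with side comparable to $h$. Its absolute value is at least half its maximum on a subcube of side $ch$. By (A1), that subcube contains at least $cb$ points of each sample. In the coordinates $(X-x)/h$, all our Gram matrices therefore have eigenvalues between $cb$ and $Cb$.

It follows that each fit, evaluated within distance $h$ of $x$, has at most $Cb$ nonzero weights, each bounded by $C/b$. The fits reproduce polynomials of degree $p$. Their error on a surface satisfying (A2) is therefore $O(h^s)$.

Fix $x$, and call $\{u:|X_u-x|\le h\}$ the window. On the window $\hat\eta^{(l)}=(I-H_l)Y$, where $H_l$ has rows supported on the window and columns supported on $I_l(x)$. The absolute row and column sums of $H_l$ are bounded. Put $F_{uv}=w_uw_v\varphi\{(X_u-X_v)/(\theta h)\}$. Then $A_0=ww^T-R_x$, where $R_x$ is the symmetric part of $(I-H_1)^TF(I-H_2)$.

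The window, $I_1(x)$ and $I_2(x)$ are at mutual distance at least $h$, and $F_{uv}=w_uw_v$ when $|X_u-X_v|<\theta h$. So $A_0$ has the stated zeros. Its entries are bounded by $C/b^2$, and vanish unless both points lie within $5h$ of $x$.

Each factor of $\varphi$ equals $(2-|t|)_+-(1-|t|)_+$, a difference of two positive definite functions. Expanding the product gives $\|F\|_{tr}\le3^d\|w\|^2\le C/b$. Counting nonzero entries gives $\|F\|_F\le C\theta^{d/2}/b$. The restriction of $(I-H_l)m$ to the window has norm at most $C\sqrt b\,h^s\le C$. Hence
$$\|R_x\|_{tr}\le C/b,\qquad \|R_x\|_F+\|R_xm\|\le C\theta^{d/2}/b,\qquad|m^TR_xm|\le Ch^{2s}.$$
Since $w^Tm=g(x)+O(h^s)$, part (a) follows for $l=0$. For $l=1,2$, $A_l$ is the symmetrized product of two weight vectors whose supports are at distance at least $h$, and the same bounds follow directly.

A given entry of $A_0(x)$, $ww^T$ or $R_x$, or of their products with $m$, is nonzero only for $x$ in a set of volume $Ch^d$. This gives the entrywise bound in (b), and hence the upper bounds on $\|B\|_{op}$ and $\|B\|_F$. By Cauchy–Schwarz it also gives
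$$\|\bar Am\|^2\le Ch^d\int_S\|A_0(x)m\|^2dx,$$
and the analogous bounds for $Qm$, $Rm$ and $\|R\|_F$. The bounds on $\|B\|_{tr}$ and $m^TBm$ follow by integration. With (A.2), this proves (c) and all the upper bounds in (b).

Let $t$ be the indicator vector of the first sample. Constants are reproduced, so $t^TBt=1$. As $B$ has at most $CNb$ nonzero entries, $\|B\|_F\ge c\beta_N$.

This proves (d) when $M\le b^{-1/2}$, since then $a_N\le2\beta_N$. Otherwise let $t_u=g(X_u)$ on the first sample and $t_u=0$ on the second. By (A1) and (A.1), applied on cubes of side comparable to $h$, we have $\|t\|^2\le CNM^2$. The calculation used for $m^T\bar Am$ also gives $t^T\bar Am=M^2+O(\rho_Na_N)$. Here $a_N\le2M/\sqrt N\le2M^2$. So $t^T\bar Am\ge M^2/2$, and $\|\bar Am\|\ge cM/\sqrt N\ge ca_N$. $\square$

### A.3. Studentized sums

We use Theorem 2.6 of Chen and Shao (2004). If $(\zeta_J)$ is a centred $q$-dependent field on a finite subset of $\mathbb Z^d$ and $W=\sum\zeta_J$ has variance one, then
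$$\sup_t|P(W\le t)-\Phi(t)|\le C(q,d)\sum_JE|\zeta_J|^3.\tag{A.3}$$
Bounds for self-normalized locally dependent sums are given by Zhang (2024). We need a version with a more general denominator.

**Lemma A.3.** *Let $(\zeta_J,D_J)$ be a centred $q$-dependent field on a finite subset of $\mathbb Z^d$. Put $W=\sum\zeta_J$ and $D=\sum D_J$. Suppose that*
$$\operatorname{Var}W=1,\qquad\sum E|\zeta_J|^3\le\delta,\qquad\sum ED_J^2\le\delta^2 .$$
*Let $W'$ and $V'$ satisfy $P(|W'-W|>\delta)+P(|V'-1-D|>\delta)\le\delta$. If $Z=W'/\sqrt{V'}$ on $\{V'>0\}$, then $\sup_t|P(Z\le t)-\Phi(t)|\le C(q,d)\delta$.*

*Proof.* We may take $\delta$ small. Let $D_J^\circ$ be $D_J1\{|D_J|\le\sqrt\delta\}$ minus its mean, and put $D^\circ=\sum D_J^\circ$. Some $D_J$ is truncated with probability at most $\delta$. The absolute values of the subtracted means add up to at most $\delta^{3/2}$. Also $\|D^\circ\|_2\le C\delta$, so $P\{(D^\circ)^2>\delta\}\le C\delta$. Outside an event of probability $C\delta$ we therefore have $V'\ge1/2$ and
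$$|W'-W|\le\delta,\qquad|\sqrt{V'}-1-D^\circ/2|\le C\delta .$$
For $|t|>\delta^{-1/2}$, the claim now follows from Chebyshev's inequality for $W$.

Let $|t|\le\delta^{-1/2}$ and $W_t=W-tD^\circ/2$. Apart from the exceptional event, $\{Z\le t\}$ lies between the two events $\{W_t\le t\mp C\delta(1+|t|)\}$. The standard deviation $s_t$ of $W_t$ satisfies $|s_t-1|\le C|t|\delta\le1/2$. Further,
$$\sum_JE|\zeta_J-tD_J^\circ/2|^3\le C(\delta+|t|^3\delta^{5/2})\le C\delta .$$
By (A.3), the probabilities of the two events are within $C\delta$ of $\Phi(t_\mp)$, where $t_\mp=\{t\mp C\delta(1+|t|)\}/s_t$. Finally,
$$|t_\mp-t|\le C\delta(1+t^2)\le(1+|t|)/2 .$$
The mean value theorem and the decay of $\Phi'$ give $|\Phi(t_\mp)-\Phi(t)|\le C\delta$. $\square$

### A.4. Proof of Theorem 2.1

Put $r=\theta kh/10$ and $e=(\theta kh)^{d/2-\nu}$, so that $eh^{-d/2}=\theta^{d/2-\nu}\Delta_N$. In Steps 1–3 we assume only that $e$ and $\rho_N$ are below a small constant. In particular $r\ge1$.

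A tilde marks a quantity computed with $\tilde\eta=\eta^{[r]}$ in place of $\eta$. For independent errors with $\theta^db\ge10^d$, the representation in Section 3.1 gives $\tilde\eta=\eta$, and the proof applies with $e=0$.

*Step 1: the variance.* Lemma A.1(a) gives $\|\Sigma-\tilde\Sigma\|_{op}\le Ce$, so $\tilde\Sigma\succeq\lambda I/2$. By Lemmas A.1(b) and A.2,
$$\tilde\sigma^2:=\operatorname{Var}\tilde U_N=2\operatorname{tr}\{(\bar A\tilde\Sigma)^2\}+4m^T\bar A\tilde\Sigma\bar Am\asymp a_N^2,\tag{A.4}$$
and $|E\tilde U_N-M^2|\le C\rho_Na_N$. For $l=0,1,2$, the same lemmas give $E\tilde\xi_l(x)=m^TA_l(x)m$ and
$$\|\tilde\xi_l(x)-E\tilde\xi_l(x)\|_4+\|\tilde\xi_0(x)-\tilde\xi_l(x)\|_4\le C\tau(x).\tag{A.5}$$
Here we used $|g(x)|h^s+h^{2s}\le\tau(x)$.

The variables $\xi_0(x)$, $\xi_1(x)$ and $\xi_2(x)$ use observations whose distances from $x$ lie in $[0,5h]$, $[17h,20h]$ and $[32h,35h]$, respectively. The range of dependence of $\tilde\eta$ in $S$ is at most $h/5$. Thus $\tilde\xi_0(x)$ and $\tilde\xi_0(y)$ are independent if $|x-y|>11h$. If $|x-y|\le11h$, each of the pairs
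$$(\tilde\xi_1(x),\tilde\xi_0(y)),\qquad(\tilde\xi_0(x),\tilde\xi_2(y)),\qquad(\tilde\xi_1(x),\tilde\xi_2(y))$$
is independent. The integrand of $\tilde V_N$, without the weights, therefore has mean
$$\operatorname{Cov}\{\tilde\xi_0(x),\tilde\xi_0(y)\}+E(\tilde\xi_0-\tilde\xi_1)(x)\,E(\tilde\xi_0-\tilde\xi_2)(y).$$
Lemma A.2(a) now yields
$$|E\tilde V_N-\tilde\sigma^2|\le Ch^d\rho_N^2a_N^2.\tag{A.6}$$

*Step 2: the replacement error.* For symmetric $A$, the difference $Y^TAY-\tilde Y^TA\tilde Y$ has mean $\operatorname{tr}\{A(\Sigma-\tilde\Sigma)\}$, which is at most $Ce\|A\|_{tr}$ in absolute value. By Lemma A.1(a), its standard deviation is at most $Ce(\|A\|_F+\|Am\|)$. Taking $A=\bar A$ gives
$$|E(U_N-\tilde U_N)|\le Ce/b\le Ceh^{-d/2}a_N,\qquad\operatorname{sd}(U_N-\tilde U_N)\le Cea_N.\tag{A.7}$$
Taking $A=A_l(x)$ gives $\|\xi_l(x)-\tilde\xi_l(x)\|_2\le Ce\tau(x)$. By Cauchy–Schwarz, (A.5) and (A.2),
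$$E|V_N-\tilde V_N|\le Ce\iint_{|x-y|\le11h}\tau(x)\tau(y)\,dx\,dy\le Cea_N^2.\tag{A.8}$$

*Step 3: cells.* Partition $S$ into congruent cubes $J$ with side in $[h,2h]$. Let $\zeta_J$ and $D_J$ be the centred contributions of $x\in J$ to $\tilde U_N/\tilde\sigma$ and $\tilde V_N/\tilde\sigma^2$. They form a $q$-dependent field with an absolute constant $q$, and $W=\sum\zeta_J$ has variance one.

Let $J^+$ be the $11h$-neighbourhood of $J$ in $S$. By (A.5),
$$\|\zeta_J\|_4\le\frac C{a_N}\int_J\tau,\qquad\|D_J\|_2\le\frac{Ch^d}{a_N^2}\int_{J^+}\tau^2 .$$
Hölder's inequality and (A.2) give
$$\sum_JE|\zeta_J|^3\le\frac{Ch^{2d}}{a_N^3}\int_S\tau^3\le C\kappa_Nh^{d/2},\qquad\sum_JED_J^2\le\frac{Ch^{3d}}{a_N^4}\int_S\tau^4\le C\kappa_N^2h^d.\tag{A.9}$$

*Step 4: part (i).* Let $\delta=\kappa_Nh^{d/2}+eh^{-d/2}+\rho_N$. We may assume that $\delta$ is small, since otherwise (2.1) is trivial. Note that
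$$e=h^{d/2}\cdot eh^{-d/2}\le\delta^2,$$
so Steps 1–3 apply. Put $W'=(U_N-M^2)/\tilde\sigma$ and $V'=V_N/\tilde\sigma^2$.

By Step 1 and (A.7), $W'-W$ has mean $O(\delta)$ and standard deviation $O(e)$. Hence
$$P(|W'-W|>C\delta)\le Ce^2/\delta^2\le C\delta .$$
By (A.6), (A.8) and Markov's inequality,
$$P\Big(\Big|V'-1-\sum_JD_J\Big|>C\delta\Big)\le Ce/\delta\le C\delta .$$
Lemma A.3, applied with a constant multiple of $\delta$, proves (2.1).

*Step 5: part (ii).* Since $b\to\infty$, we can choose $\theta\to0$ so that $e\to0$. By (A.3) and (A.9), $W$ is asymptotically standard normal. Lemmas A.1(a) and A.2(c) give
$$\operatorname{sd}(T_N-U_N)\le C\theta^{d/2}\beta_N.\tag{A.10}$$
With the second bound in (A.7), this shows that $(T_N-ET_N)/\tilde\sigma=W+o_P(1)$. Lemma A.2(b) gives $ET_N=B_N+M^2+O(\rho_Na_N)$.

Further, $\|Q\Sigma-\bar A\tilde\Sigma\|_F\le C(\theta^{d/2}+e)\beta_N$ and $\|Qm-\bar Am\|\le C\theta^{d/2}\beta_N$. Comparison with (A.4) gives
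$$|\sigma_N^2-\tilde\sigma^2|\le C(\theta^{d/2}+e)a_N^2 .$$
So the left side of (2.2) equals $W+o_P(1)$. Under the additional conditions of (ii), we use the given $\theta$. Then $\delta\to0$, and Step 4 shows that $Z_N=W+o_P(1)$ as well. $\square$

### A.5. Proofs of Theorems 2.2 and 2.3

**Lemma A.4.** *Let $B$ be symmetric with $|B_{uv}|\le C\beta_N^2\,1\{|X_u-X_v|\le10h\}$, and let $\gamma>0$. There is a Gaussian $P_1\in\mathcal P$ such that every test $\psi$ with $\operatorname{Cov}_{P_0}(\psi,Y^TBY)\ge\gamma\beta_N$ satisfies $E_{P_1}\psi-E_{P_0}\psi\ge c_\gamma\min(1,\Delta_N)$.*

*Proof.* Put $\Delta=\min(1,\Delta_N)$ and $\Gamma=c_1\Delta B/\beta_N$, where $c_1$ is a small constant. Let $P_1=\mathcal N(0,I+\Gamma)$. Then $\|\Gamma\|_F\le Cc_1\Delta\le1/2$. Every row of $\Gamma$ has norm at most
$$Cc_1\Delta_N\beta_N\sqrt b=Cc_1(kh)^{-\nu}.$$

We first check (A3). Attach independent standard normal variables $G_u$ to lattice sites nearest to $kX_u$, and put
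$$\eta=(I+\Gamma)^{1/2}G=\sum_{j\ge0}\binom{1/2}{j}\Gamma^jG .$$
The vector $G$ is $1$-local. For $j\ge1$, the vector $\Gamma^jG$ is $11jkh$-local, and its coordinates have $L^4$ norm at most $Cc_1(kh)^{-\nu}2^{-j}$. For $r\ge1$, therefore,
$$\|\eta_u-\eta_u^{[r]}\|_4\le Cc_1(kh)^{-\nu}\sum_{j>r/(11kh)}2^{-j}\le Cc_1r^{-\nu}\sum_{j\ge1}(11j)^\nu2^{-j}.$$
Also $\|\eta_u\|_4\le2$ and $I+\Gamma\succeq I/2$. So $P_1\in\mathcal P$ when $c_1$ is small.

Let $L=dP_1/dP_0$ and $\ell=(Y^T\Gamma Y-\operatorname{tr}\Gamma)/2$. Gaussian integration gives
$$E_{P_0}L^2=\det(I-\Gamma^2)^{-1/2},\qquad E_{P_0}\ell^2=E_{P_0}L\ell=\|\Gamma\|_F^2/2 .$$
Thus
$$E_{P_0}(L-1-\ell)^2=\det(I-\Gamma^2)^{-1/2}-1-\|\Gamma\|_F^2/2\le C\|\Gamma\|_F^4 .$$
It follows that
$$E_{P_1}\psi-E_{P_0}\psi\ge E_{P_0}\psi\ell-C\|\Gamma\|_F^2\ge\gamma c_1\Delta/2-Cc_1^2\Delta^2 .$$
Choosing $c_1$ small in terms of $\gamma$ completes the proof. $\square$

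*Proof of Theorem 2.3.* We have $\operatorname{Var}_{P_0}T_N=2\|Q\|_F^2\asymp\beta_N^2$. So part (i) is Lemma A.4 with $B=Q$.

For part (ii), let $z=\Phi^{-1}(1-\alpha)$. Under $P_0$, the standardized $T_N$ is asymptotically standard normal by (2.2). It is uniformly integrable because it has variance one. Its covariance with a test of the first kind therefore tends to $\Phi'(z)>0$.

For the test $\psi$ of Algorithm 2.1, the proof of Theorem 2.1 with $e=0$ gives $U_N/\tilde\sigma=W$ and $Z_N=W+o_P(1)$ under $P_0$. Hence $\operatorname{Cov}_{P_0}(\psi,U_N)/\tilde\sigma\to\Phi'(z)$. By (A.4) and (A.10),
$$\operatorname{Cov}_{P_0}(\psi,T_N)\ge\{c\Phi'(z)-C\theta^{d/2}-o(1)\}\beta_N .$$
This gives (2.3) for small $\theta$. $\square$

*Proof of Theorem 2.2.* The upper bound is (2.1) with $\kappa_N=1$ and $\rho_N=0$. For the lower bounds, note that $Z_N$ and $U_N$ have the same sign under every law in $\mathcal P$.

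Take $\psi=1\{U_N>0\}$. As above, $\operatorname{Cov}_{P_0}(\psi,U_N)/\tilde\sigma\to\Phi'(0)$. Lemma A.4 with $B=\bar A$ gives
$$P_1(Z_N>0)-P_0(Z_N>0)\ge c\min(1,\Delta_N).$$
One of these two probabilities thus differs from $1/2$ by at least half this amount.

It remains to show that $P_0(U_N\le0)-1/2\ge ch^{d/2}$. Since $Q\succeq0$, Cauchy–Schwarz and Lemma A.2 give
$$\operatorname{tr}Q^3\ge\frac{\|Q\|_F^4}{\operatorname{tr}Q}\ge\frac{c\beta_N^2}N .$$
They also give
$$|\operatorname{tr}\bar A^3-\operatorname{tr}Q^3|\le\|R\|_F\big(\|\bar A^2\|_F+\|\bar AQ\|_F+\|Q^2\|_F\big)\le\frac{C\theta^{d/2}\beta_N^2}N .$$
Let $\mu_j$ be the eigenvalues of $\bar A/\tilde\sigma$, and put $\mu=\max_j|\mu_j|$ and $\mu_{(3)}=\sum_j\mu_j^3$. For $\theta\le\theta_0$, with $\theta_0$ small,
$$\sum_j\mu_j=0,\qquad2\sum_j\mu_j^2=1,\qquad\mu\le Ch^{d/2},\qquad\mu_{(3)}\ge ch^{d/2}.$$

Under $P_0$, the characteristic function of $U_N/\tilde\sigma$ is $f(t)e^{i\vartheta(t)}$, where
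$$f(t)=\prod_j(1+4t^2\mu_j^2)^{-1/4},\qquad\vartheta(t)=\frac12\sum_j\{\arctan(2t\mu_j)-2t\mu_j\}.$$
For fixed $t$, we have $f(t)\to e^{-t^2/2}$, $\vartheta(t)\to0$ and $\vartheta(t)/\mu_{(3)}\to-4t^3/3$. For all $t$, we have $|\vartheta(t)|\le C|t|^3\mu_{(3)}$. When $\mu\le1/4$, concavity of the logarithm gives
$$f(t)\le(1+4t^2\mu^2)^{-1/(8\mu^2)}\le(1+t^2/4)^{-2}.$$
Fourier inversion and dominated convergence now yield
$$\frac{P_0(U_N\le0)-1/2}{\mu_{(3)}}=-\frac1\pi\int_0^\infty\frac{f(t)\sin\vartheta(t)}{t\,\mu_{(3)}}\,dt\;\longrightarrow\;\frac4{3\pi}\int_0^\infty t^2e^{-t^2/2}\,dt>0 .\qquad\square$$

## References

- Bourgain J, Tzafriri L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics* 1987;57:137–224.
- Bowman AW. Comparing nonparametric surfaces. *Statistical Modelling* 2006;6:279–299.
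- Chen LHY, Shao QM. Normal approximation under local dependence. *Annals of Probability* 2004;32:1985–2028.
- Degras D, Xu Z, Zhang T, Wu WB. Testing for parallelism among trends in multiple time series. *IEEE Transactions on Signal Processing* 2012;60:1087–1097. arXiv:1010.1935.
- Dette H, Neumeyer N. Nonparametric analysis of covariance. *Annals of Statistics* 2001;29:1361–1400.
- Gao J, Gijbels I. Bandwidth selection in nonparametric kernel testing. *Journal of the American Statistical Association* 2008;103:1584–1594.
- Härdle W, Mammen E. Comparing nonparametric versus parametric regression fits. *Annals of Statistics* 1993;21:1926–1947.
- Jenish N, Prucha IR. On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics* 2012;170:178–190.
- Kline P, Saggio R, Sølvsten M. Leave-out estimation of variance components. *Econometrica* 2020;88:1859–1898.
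- Kurisu D, Matsuda Y. Local polynomial trend regression for spatial data on $\mathbb R^d$. *Bernoulli* 2024. arXiv:2211.13467.
- Liu W, Wu WB. Asymptotics of spectral density estimates. *Econometric Theory* 2010;26:1218–1245.
- Marteau C, Sapatinas T. Minimax signal detection under weak noise assumptions. *Mathematical Methods of Statistics* 2017. arXiv:1611.09008.
- Meilán-Vila A, Opsomer JD, Francisco-Fernández M, Crujeiras RM. A goodness-of-fit test for regression models with spatially correlated errors. *TEST* 2020;29:728–749. arXiv:2402.00512.
- Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. 2018. arXiv:1801.09138.
- Politis DN, Romano JP. Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis* 1995;16:67–103.
- *Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence.* Preprint, 2026. arXiv:2612.09246.
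- Wang R, Shao X. Hypothesis testing for high-dimensional time series via self-normalization. *Annals of Statistics* 2020;48:2728–2758.
- Wang XF, Ye D. On nonparametric comparison of images and regression surfaces. *Journal of Statistical Planning and Inference* 2010;140:2875–2884.
- Zhang ZS. Berry–Esseen bounds for self-normalized sums of locally dependent random variables. *Science China Mathematics* 2024.
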